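\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{setspace}
\usepackage{indentfirst}
\usepackage[margin=1.2in]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\head}[1]{\par\medskip\textbf{#1}}

\begin{document}
\onehalfspacing
\title{Self-Instrumented Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
With a fixed number of noisy control units, the Synthetic Control Estimator is generally inconsistent, and a standard remedy is to use additional units as instruments. I show when the controls can be their own instruments. For a linear factor model in which valid control weights exist, the number of factors is unrestricted, and shocks are independent across units, I find every moment condition that holds exactly for all factor paths and shock distributions. Besides the familiar instruments there is one further family, whose simplest member uses a control's lag minus its lead. When the data are stationary apart from post-treatment mean shifts, and the shocks are uncorrelated with the factors and have symmetric autocovariance matrices, these instruments give the sharp identified set for the average treatment effect on the treated. This set is a single point for almost every first-order vector autoregression with two or more factors. Under mixing and moment conditions, with a fixed control pool and comparable numbers of periods before and after treatment, an orthogonalized estimator is asymptotically normal at the parametric rate and has a pointwise valid fixed-smoothing $t$-test whenever the set is a point. Otherwise no estimator is consistent throughout the model. For Gaussian data with identified, strictly positive weights, the instruments attain the information bound for the weights as the number of lags grows.
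\end{abstract}

\section{Introduction}

The Synthetic Control Estimator (SCE) of \citet{AG2003} and \citet{ADH2010} compares a treated unit with a weighted average of untreated controls. It is usually justified by a linear factor model in which some weighted average of the controls has the same factor loadings as the treated unit. Fitting pre-treatment outcomes does not recover such weights, because each control is contaminated by its own shocks. With a fixed number of controls, the resulting bias in the average treatment effect on the treated (ATT) persists however long the panel is \citep{FP2021}. \citet{Fry2024} and \citet{Shi2023} remove the bias by using units outside the control pool as instruments, and \citet{Fry2025} builds an orthogonalized estimator and a $t$-test on those moment conditions. \citet{Fry2025} identifies the need for additional units as a drawback and calls for other moment conditions that identify the ATT. Lagged outcomes are among the candidates mentioned there, but lags of the controls are invalid when the shocks have unrestricted serial correlation.

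I determine all the exact moment conditions that the model provides. Suppose that shocks are independent across units, while the number of factors, their paths, and the distribution of each unit's shocks over time are unrestricted. Then the moment conditions are precisely the sums of alternating multilinear forms in the treated unit's gap from its synthetic control and the paths of the controls that receive weight. The coefficients may depend on units that receive no weight (Proposition 2.1). Forms of degree one are the instruments already in use. Forms of higher degree need no additional units. The simplest says that
\begin{equation}\label{eq:basic}
E\Big[(Y_{j,t-h}-Y_{j,t+h})\Big(Y_{0t}-\sum_{k}\delta_kY_{kt}\Big)\Big]=0
\end{equation}
for stationary data, for every lag $h$ and every unit $j$, including the controls and the treated unit. A unit's shock has the same covariance with its own past as with its own future, so the biases of the two invalid instruments cancel. The factors do not cancel if some of them lead others.

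These instruments also determine what can be learned about the ATT. Consider data that are stationary apart from post-treatment mean shifts, with shocks that are uncorrelated with the factors and have symmetric autocovariance matrices. This includes shocks that are uncorrelated across units with any serial correlation, and shocks that are serially uncorrelated with any correlation across units. I show that the sharp identified set for the ATT is the interval obtained by imposing \eqref{eq:basic} on the simplex (Proposition 3.1). It is a point for almost every first-order vector autoregression with at least two factors, even when there are as many factors as controls (Proposition 3.2). Whenever it is a point, a single estimator yields an asymptotically exact $t$-test, under mixing and moment conditions and with a fixed control pool (Proposition 4.1). This pointwise result allows the weights to be non-unique or on the boundary, and it requires no knowledge of the number of factors or of the informative lags. When the interval is not a point, no estimator is consistent throughout the model. For Gaussian data with identified, strictly positive weights, I also obtain the information bound for the weights and show that \eqref{eq:basic} attains it in the limit of many lags (Proposition 4.2).

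Other solutions to the problem of imperfect fit rely on different assumptions. \citet{Ferman2021} and \citet{SDID2021} spread the weights over a growing number of controls. \citet{CWZ} subtract a bias that is stable over time. \citet{Hirshberg2021} studies an errors-in-variables correction whose exact implementation requires knowledge of the covariance structure of the shocks. \citet{Liu2025} bounds the ATT over all weights that balance pre-treatment population trends. My estimator follows the regularize-then-orthogonalize design of \citet{Fry2025}, which is related to \citet{Bennett2022}, and its standard error uses the orthonormal series of \citet{Phillips2005} and \citet{Sun2013}. The contribution here lies in the moment conditions, their completeness, and the resulting necessary and sufficient condition for inference.

Several ingredients come from other fields. Lags as instruments go back to \citet{Reiersol1941}, and \citet{AD1984} use the phase of a cross-spectrum in dynamic errors-in-variables models. The closest antecedent of \eqref{eq:basic} is in the analysis of brain signals. There, \citet{Nolte2004,Nolte2006} use the fact that instantaneous mixtures of independent sources contribute nothing to the antisymmetric part of an autocovariance matrix. The search for all moment conditions that are free of an infinite-dimensional nuisance parameter is in the spirit of \citet{Bonhomme2012}, and the first step of my classification is a simple case of an argument of \citet{Hoeffding1977}. The positivity restrictions in Proposition 3.1 are frequency-by-frequency versions of those in \citet{KL1984}.

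Section \ref{s:moments} classifies the moment conditions and gives a rate of convergence that does not require stationarity. Section \ref{s:id} derives the identified set. Section \ref{s:inference} treats estimation, inference, and efficiency. Section \ref{s:variations} discusses variations and limitations. All proofs are in Appendix A.

\section{Moment Conditions and Self-Instrumentation}\label{s:moments}

\subsection{The Complete Set of Moment Conditions}

Unit $0$ is treated, and $\J=\{1,\dots,J\}$ indexes the untreated units. The periods $\mathcal{T}_0=\{1,\dots,T_0\}$ precede treatment and the next $T_1$ periods, $\mathcal{T}_1$, follow it. For $\delta$ in the simplex $\Delta=\{\delta\in\R^J:\delta\ge0,\ \sum_j\delta_j=1\}$, I write $x(\delta)=(1,-\delta')'$. Unmarked norms are Euclidean norms for vectors and operator norms for linear maps.

\head{Condition 1 (Linear Factor Model)} Outcomes satisfy
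$$Y_{jt}=\gamma_j+\beta_td_{jt}+f_t'\mu_j+\epsilon_{jt},$$
where $d_{jt}$ indicates that $j=0$ and $t\in\mathcal{T}_1$. The unit effects $\gamma_j$, treatment effects $\beta_t$, and loadings $\mu_j\in\R^R$ are nonrandom. The matrix $\mu=(\mu_0,\dots,\mu_J)$ has rank $R$, and the set of valid weights $D_0=\{\delta\in\Delta:\mu x(\delta)=0\}$ is not empty.
\medskip

The rank condition is a normalization. The number $R$ is unknown and may be as large as $J$. The ATT is $\bar\beta=\sum_{t\in\mathcal{T}_1}\beta_t/T_1$.

In this subsection I condition on the factors. Let $y_j$ be unit $j$'s pre-treatment path in deviations from its time average, which removes $\gamma_j$. All that matters is that the paths lie in a finite-dimensional real vector space $\mathcal{V}$. Fix $\delta\in\Delta$, and call $u=y_0-\sum_j\delta_jy_j$ the gap. If $\delta\in D_0$, the mean paths $\theta_j\in\mathcal{V}$ satisfy
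\begin{equation}\label{eq:means}
\theta_0=\sum_{j\in\J}\delta_j\theta_j .
\end{equation}
Conversely, any mean paths satisfying \eqref{eq:means} arise from Condition 1 with $R=J$. I consider two classes of distributions, with mean paths restricted only by \eqref{eq:means}:
\begin{align*}
\mathcal{P}_I(\delta):&\quad y_j=\theta_j+\xi_j,\\
\mathcal{P}_M(\delta):&\quad y_j=\theta_j+\textstyle\sum_l b_{jl}\,\xi_l .
\end{align*}
In both, the $\xi$'s are finitely many independent, mean-zero random elements of $\mathcal{V}$ with otherwise arbitrary distributions. The first class has independent shocks across units. The second allows each source of shocks to hit several units at once, with arbitrary real coefficients $b_{jl}$.

I call a function $g:\mathcal{V}^{J+1}\to\R$ a \emph{valid moment function} for a class if $E[g(y_0,\dots,y_J)]=0$ under every finitely supported distribution in the class. No continuity or functional form is assumed, and $g$ may depend on $\delta$ in any way. Recall that a multilinear form is \emph{alternating} if it vanishes whenever two of its arguments coincide. For $B\subseteq\J$, let $y_B$ list the paths $y_j$, $j\in B$, in increasing order of $j$.

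\head{Proposition 2.1 (All Moment Conditions)} Fix $\delta\in\Delta$.
\begin{enumerate}
\item A function $g$ is valid for $\mathcal{P}_I(\delta)$ if and only if
\begin{equation}\label{eq:forms}
g=\sum_{B\subseteq\supp(\delta)}a_B(u,y_B),
\end{equation}
where each $a_B$ is an alternating form in $|B|+1$ arguments, whose coefficients may be arbitrary functions of the paths of the units with $\delta_j=0$.
\item A function $g$ is valid for $\mathcal{P}_M(\delta)$ if and only if $g=\sum_{B\subseteq\J}a_B(u,y_B)$, where the $a_B$ are alternating forms with constant coefficients.
\end{enumerate}
In both cases $g$ has mean zero under every distribution in the class for which the coefficients are integrable.
\medskip

The term with $B=\emptyset$ is $\sum_tZ_tu_t$, where $Z_t$ is a function of time and of the units with zero weight. It includes the instruments and the block averages of \citet{Fry2025}. A term with $B=\{j\}$ is $y_j'Wu$ for a skew-symmetric matrix $W$. The leading example is
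\begin{equation}\label{eq:area}
\sum_{t=h+1}^{T_0}\big(y_{j,t-h}\,u_t-y_{jt}\,u_{t-h}\big),
\end{equation}
the sample counterpart of \eqref{eq:basic}. Least squares is biased because unit $j$'s shocks appear in both $y_j$ and $u$. In a skew-symmetric form their product is $\xi_j'W\xi_j$, which is zero for every realization. For this reason \eqref{eq:area} has mean exactly zero even if the shocks have breaks, changing variances, or unit roots. By part 2, it also remains valid under cross-sectional dependence that would invalidate other units as instruments.

These moments can recover the treated unit's loadings without any stationarity. Let $F$ be the $T_0\times R$ matrix of demeaned pre-treatment factors. Take nonrandom skew-symmetric matrices $W_1,\dots,W_H$ with $\|W_h\|\le1$, and let $\hat B_h$ be the matrix with entries $y_j'W_hy_k/T_0$. Let $\check\delta$ solve the linear program $\min_{\delta\in\Delta}\max_h\|\hat B_hx(\delta)\|_\infty$.

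\head{Proposition 2.2 (Rate of Convergence without Stationarity)} Suppose Condition 1 holds with nonrandom factors. Suppose the pre-treatment shock paths are independent across units, with mean zero and covariance matrices of norm at most $c^2$, and that $\|F\mu_j\|^2\le c^2T_0$ for all $j$. Suppose that, for some $c_0>0$,
$$\max_h\|\mu'F'W_hFv/T_0\|_\infty\ge c_0\|v\|\quad\text{for all }v\in\R^R.$$
Then
$$E\|\mu x(\check\delta)\|^2\le \frac{48H(J+1)^2c^4}{c_0^2\,T_0}.$$
If the shocks are also Gaussian and $\ell=\log(H(J+1))\le T_0$, then $\|\mu x(\check\delta)\|=O_p(c^2c_0^{-1}\sqrt{\ell/T_0})$, where $J$, $R$, and $H$ may grow with $T_0$.

\subsection{Two-Control Example}\label{sub:example}

Let $J=R=2$, with $\mu_1=(1,0)'$, $\mu_2=(0,1)'$, and $\mu_0=(\delta_1,\delta_2)'$ for positive weights that sum to one. Before treatment, let $f_{1t}$ and $e_t$ be independent white noises with unit variance, and let $f_{2t}=\rho f_{1,t-1}+\sqrt{1-\rho^2}\,e_t$ with $|\rho|<1$. After treatment, the factor means rise by $\kappa_1$ and $\kappa_2$. The shocks are stationary, independent across units and of the factors, and have variance $\sigma^2$.

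The population least squares weight on the first control is $(\delta_1+\sigma^2/2)/(1+\sigma^2)$. The demeaned SCE with this weight has bias
$$\frac{\sigma^2}{1+\sigma^2}\Big(\delta_1-\frac12\Big)(\kappa_1-\kappa_2).$$
Neither control can be spared to serve as an instrument. However, for $Z_t=Y_{1,t-1}-Y_{1,t+1}$,
$$\Cov(Z_t,Y_{1t})=0,\qquad \Cov(Z_t,Y_{2t})=\rho,\qquad \Cov(Z_t,Y_{0t})=\delta_2\rho .$$
If $\rho\ne0$, then $\delta_2$ is a ratio of two observable covariances, whatever the autocorrelation of the shocks.

\section{Identification}\label{s:id}

\subsection{The Sharp Identified Set}

Proposition 2.1 concerns exact moment equalities. A long stationary panel could in principle reveal more. I now characterize what the entire distribution of such a panel reveals when the model is stated in terms of second moments. Let $Y_t$ and $\epsilon_t$ collect the outcomes and shocks of all $J+1$ units.

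\head{Condition 2 (Stationarity)}
\begin{enumerate}
\item $f_t=f_t^\circ+\kappa_t$, where $\kappa_t$ is nonrandom and equals zero on $\mathcal{T}_0$. Its average over $\mathcal{T}_1$ is a vector $\kappa$ that does not depend on the sample size.
\item The processes $(f_t^\circ)_{t\in\mathbb{Z}}$ and $(\epsilon_t)_{t\in\mathbb{Z}}$ have mean zero, are covariance stationary, and are uncorrelated with each other at all leads and lags.
\item The process $Y_t^\circ=\mu'f_t^\circ+\epsilon_t$ has absolutely summable autocovariances $\Gamma_h=E[Y_{t-h}^\circ Y_t^{\circ\prime}]$. Its spectral density $\Sigma(\omega)=(2\pi)^{-1}\sum_h\Gamma_he^{\ii h\omega}$ is positive definite for every $\omega$.
\end{enumerate}

The shifts $\kappa_t$ represent the confounding between the factors and the timing of treatment. I use one of two restrictions on the shocks, which parallel the classes $\mathcal{P}_I$ and $\mathcal{P}_M$.

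\head{Condition U (Uncorrelated Shocks)} $E[\epsilon_{t-h}\epsilon_t']$ is diagonal for every $h$.

\head{Condition S (Symmetric Shocks)} $E[\epsilon_{t-h}\epsilon_t']$ is symmetric for every $h$.
\medskip

Condition U implies Condition S. The latter permits shocks to be correlated across units, provided that one unit's shocks do not lead another's.

For a set $E\subseteq\J$ of excluded units, let $\Delta_E=\{\delta\in\Delta:\delta_j=0\text{ for }j\in E\}$. Define the linear map $A_E:\R^{J+1}\to\ell^2$ by stacking
\begin{equation}\label{eq:A}
\frac{(\Gamma_h-\Gamma_h')x}{h+1}\quad(h\ge1),\qquad\qquad \frac{(\Gamma_hx)_j}{h+1}\quad(h\ge0,\ j\in E).
\end{equation}
The first group contains the moments \eqref{eq:basic}. The second uses the excluded units and their lags as ordinary instruments. Let
$$D_E=\{\delta\in\Delta_E:A_Ex(\delta)=0\}.$$
Each $D_E$ is a polytope, since $A_E$ has finite rank. In particular, $D_\emptyset$ consists of the weights whose gap neither leads nor lags any unit.

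Let $m$ be the expectation of the post-treatment average of $Y_t$ minus its pre-treatment average. Then $\bar\beta=m'x(\delta)$ for every $\delta\in D_0$. I call $\delta$ \emph{compatible} under Condition S (or U) if it is a valid weight vector in some model that satisfies Conditions 1, 2, and S (or U) and generates the observed distribution of outcomes. That model may have any number of factors. The identified set for the ATT is the set of values of $m'x(\delta)$ over the compatible weights.

\head{Proposition 3.1 (Sharp Identified Set)} Suppose Conditions 1 and 2 hold.
\begin{enumerate}
\item Under Condition S, the set of compatible weights is $D_\emptyset$. The identified set for the ATT is therefore
\begin{equation}\label{eq:bounds}
\Big[\min_{\delta\in D_\emptyset}m'x(\delta),\ \max_{\delta\in D_\emptyset}m'x(\delta)\Big].
\end{equation}
\item Under Condition U, $\delta$ is compatible if and only if $\delta\in D_E$ for $E=\J\setminus\supp(\delta)$ and $0\preceq\Psi_\delta(\omega)\preceq\Sigma(\omega)$ for all $\omega$. Here, with $x=x(\delta)$, the matrix $\Psi_\delta$ is diagonal with $j$th entry $(\Sigma x)_j/x_j$ if $x_j\ne0$ and zero otherwise.
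\item Suppose Condition U holds, $R=J$, the valid weights are all positive, and the spectral densities of $f_t^\circ$ and $\epsilon_t$ have eigenvalues bounded away from zero. Then the ATT is point-identified under Condition U if and only if \eqref{eq:bounds} is a single point.
\end{enumerate}

Part 3 covers the case in which every control is needed. There, strengthening Condition S to Condition U may shorten the identified set, but it cannot deliver point identification when \eqref{eq:basic} does not. If the outcomes are Gaussian, the models constructed in the proof are Gaussian as well, so their uncorrelated components are independent.

\subsection{Relevance}

I next give conditions under which the moments select only valid weights. Let $\Gamma_h^f=E[f_{t-h}^\circ f_t^{\circ\prime}]$, and let $r_E$ be the rank of $A_E$ on the subspace $\{x:x_j=0\text{ for }j\in E\}$. Fix an ordered family $\mathcal{E}$ of subsets of $\J$ that contains $\emptyset$. Among the sets $E\in\mathcal{E}$ with $D_E\ne\emptyset$, let $E^*$ be the first one with the largest rank $r_E$. This choice depends only on the distribution of the outcomes.

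\head{Proposition 3.2 (Relevance)} Suppose Conditions 1 and 2 hold.
\begin{enumerate}
\item Under Condition S, $D_\emptyset=D_0$ provided that
\begin{equation}\label{eq:relevance}
(\Gamma_h^f-\Gamma_h^{f\prime})v=0\text{ for all }h\ge1\quad\text{only if}\quad v=0.
\end{equation}
\item Let $f_t^\circ=\Phi f_{t-1}^\circ+e_t$ be a stable vector autoregression, normalized so that $\Gamma_0^f=I$. Then \eqref{eq:relevance} holds if and only if $\Phi$ and $\Phi'$ have no common real eigenvector. For $R\ge2$, this is true for all $\Phi$ outside a closed set of Lebesgue measure zero.
\item Under Condition U, suppose that
\begin{equation}\label{eq:spare}
\text{some }E\in\mathcal{E}\text{ has }r_E=R\text{ and }D_0\cap\Delta_E\ne\emptyset .
\end{equation}
Then $\emptyset\ne D_{E^*}\subseteq D_0$.
\item Under Condition U, \eqref{eq:spare} holds if $\mathcal{E}$ contains all singletons, $J\ge R+2$, no control has a zero loading, and the components of $f_t^\circ$ are mutually uncorrelated, nondegenerate first-order autoregressions with distinct coefficients.
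\end{enumerate}

By part 2, relevance fails in a vector autoregression only if one linear combination of the factors evolves entirely separately from the rest. This always happens when there is a single factor, and it happens when the factors are mutually uncorrelated processes. Parts 3 and 4 treat such cases under Condition U. In part 4, one redundant control is enough for any number of factors, and the researcher does not need to know which control it is. Note that \eqref{eq:spare} is an additional restriction on the model, which Proposition 3.1 does not impose.

\subsection{Two-Control Example Continued}

In the example of subsection \ref{sub:example}, the only nonzero entry of $\Phi$ is $\Phi_{21}=\rho$. If $\rho\ne0$, the eigenvectors of $\Phi$ and $\Phi'$ lie on different coordinate axes, so $D_\emptyset=D_0$. If $\rho=0$, every $\Gamma_h$ is symmetric, so $D_\emptyset=\Delta$. The interval \eqref{eq:bounds} then runs between the two difference-in-differences estimands that use one control each. Suppose that $\kappa_1\ne\kappa_2$ and that the shocks have summable autocovariances and positive spectral densities. Then Proposition 3.1 shows that the ATT is point-identified if and only if $\rho\ne0$, under either Condition S or Condition U.

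\section{Estimation and Inference}\label{s:inference}

\subsection{The Orthogonalized Estimator and the $t$-Test}

Let $\dot Y_t$ be $Y_t$ minus its pre-treatment average, and let $\hat m$ be the post-treatment average of $\dot Y_t$. For a function $\phi$ on $[0,1]$, define
$$\hat\Gamma_h(\phi)=\frac1{T_0}\sum_{t=h+1}^{T_0}\phi(t/T_0)\,\dot Y_{t-h}\dot Y_t',$$
which is zero for $h\ge T_0$. Let $\hat A_E(\phi)$ be \eqref{eq:A} with $\hat\Gamma_h(\phi)$ in place of $\Gamma_h$, and write $\hat A_E=\hat A_E(1)$. Only finitely many rows are nonzero. Set $\lambda=T_0^{-1/3}$.

The first step selects the moments and the controls. Let
$$\hat D_E=\{\delta\in\Delta_E:\|\hat A_Ex(\delta)\|\le\lambda\},$$
and estimate $r_E$ by the number of singular values above $\lambda$ of the corresponding restriction of $\hat A_E$. Choose $\hat E$ by applying the rule that defines $E^*$ to these estimates, and write $\hat A(\phi)=\hat A_{\hat E}(\phi)$ and $\hat A=\hat A(1)$. Retain the controls
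$$\hat\J_+=\Big\{j\in\J:\max_{\delta\in\hat D_{\hat E}}\delta_j>\sqrt\lambda\Big\}.$$
If every $\hat D_E$ is empty, or if $\hat\J_+$ is empty, the estimator may be defined arbitrarily.

The second step estimates the nuisance parameters. Let $\hat P$ be the orthogonal projection onto the vectors in $\R^{J+1}$ that sum to zero and vanish outside $\hat\J_+$. With $^*$ denoting the adjoint, let
\begin{align*}
\hat\delta&=\argmin_{\delta\in\Delta,\ \supp(\delta)\subseteq\hat\J_+}\ \|\hat Ax(\delta)\|^2+\lambda^2\|\delta\|^2,\\
\hat\eta&=\argmin_{\eta\in\ell^2}\ \|\hat P(\hat m+\hat A^*\eta)\|^2+\lambda^2\|\eta\|^2 .
\end{align*}
The third step forms the orthogonalized estimate
\begin{equation}\label{eq:est}
\tilde\beta=\hat m'x(\hat\delta)+\langle\hat\eta,\hat Ax(\hat\delta)\rangle .
\end{equation}
Orthogonality is imposed only along the retained controls. This matters when the non-negativity of the weights helps to identify the ATT, since a moment condition that is orthogonal in all directions need not exist in that case.

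For the standard error, fix $K\ge1$ and continuously differentiable functions $\phi_1,\dots,\phi_{2K}$ such that $1,\phi_1,\dots,\phi_{2K}$ are orthonormal in $L^2[0,1]$. Let $\hat U(\phi)=T_0^{-1}\sum_{t\in\mathcal{T}_0}\phi(t/T_0)\dot Y_t'x(\hat\delta)$, and define
$$\hat\zeta_k=\langle\hat\eta,\hat A(\phi_k)x(\hat\delta)\rangle-\hat U(\phi_k)+\sqrt{T_0/T_1}\,\hat U(\phi_{K+k}),\qquad \widehat{se}^{\,2}=\frac1K\sum_{k=1}^K\hat\zeta_k^2 .$$
The last term of $\hat\zeta_k$ stands in for the post-treatment average of the shocks. Post-treatment residuals of the treated unit are not used, so the treatment effects $\beta_t$ may follow any path.

\head{Condition 3 (Weak Dependence)} The process $Y_t^\circ$ is strictly stationary and strongly mixing with coefficients $\alpha(k)$. For some $\nu>1$, $E\|Y_t^\circ\|^{4\nu}<\infty$ and $\sum_kk^2\alpha(k)^{1-1/\nu}<\infty$. The law of $(f_t^\circ,\epsilon_t)_{t\in\mathbb{Z}}$, the loadings, $J$, and $K$ are fixed, while $T_0\to\infty$ and $T_1/T_0\to a\in(0,\infty)$.

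\head{Proposition 4.1 (Asymptotic Normality and Fixed-Smoothing Inference)} Suppose Conditions 1, 2, and 3 hold, together with either of the following:
\begin{enumerate}
\item Condition S holds, $\mathcal{E}=\{\emptyset\}$, and \eqref{eq:bounds} is a single point.
\item Condition U and \eqref{eq:spare} hold.
\end{enumerate}
Then, for some $V\in(0,\infty)$,
$$\sqrt{T_0}(\tilde\beta-\bar\beta)\overset{d}{\to}N(0,V)\qquad\text{and}\qquad(\tilde\beta-\bar\beta)/\widehat{se}\overset{d}{\to}t_K .$$

Under Condition S, the identification requirement cannot be weakened.

\head{Corollary 4.1} Suppose Conditions 1, 2, 3, and S hold. If \eqref{eq:bounds} is not a single point, there is a second model satisfying the same conditions that generates the same distribution of outcomes, and no estimator of the ATT is consistent in both. In all cases, the minimum and maximum of $\hat m'x(\delta)$ over $\hat D_\emptyset$ estimate the endpoints of \eqref{eq:bounds} with error $O_p(\lambda)$.

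\subsection{Efficiency}

The weights $1/(h+1)$ in \eqref{eq:A} are chosen for convenience, and I do not claim that \eqref{eq:est} is efficient. The next result shows that, with Gaussian data, optimal weighting of the same moments extracts all the pre-treatment information about $\delta$.

Write $\Sigma=C+\ii Q$ with $C$ real symmetric and $Q$ real skew-symmetric. For $x=x(\delta)$, let $s=x'Cx$ be the spectral density of the gap. For directions $v\in\R^{J+1}$ with $v_0=0$ and $\sum_jv_j=0$, define
\begin{equation}\label{eq:info}
\mathcal{I}(v)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{(Q(\omega)v)'C(\omega)^{-1}(Q(\omega)v)}{s(\omega)}\,d\omega .
\end{equation}
Consider the $JH$ moments \eqref{eq:basic} with $j\in\J$ and $1\le h\le H$. Let $G_H$ be their derivative with respect to $x$, and let $\Omega_H$ be their long-run variance. The inverse asymptotic variance of optimally weighted GMM is the quadratic form $\mathcal{I}_H(v)=(G_Hv)'\Omega_H^{-1}(G_Hv)$. For a path of Gaussian spectral densities $\Sigma_\tau$ with derivative $\dot\Sigma$ at $\tau=0$, the information per period is $(4\pi)^{-1}\int\tr[(\Sigma^{-1}\dot\Sigma)^2]\,d\omega$ \citep{Whittle1953}.

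\head{Proposition 4.2 (Information Bound for the Weights)} Suppose Conditions 1, 2, and S hold, $Y_t^\circ$ is Gaussian, and $D_\emptyset=\{\delta\}$ with all $\delta_j>0$. For every direction $v$:
\begin{enumerate}
\item There is a smooth path $\Sigma_\tau$ with $\Sigma_0=\Sigma$, along which the weights given by $x+\tau v$ are compatible under Condition S, and whose information per period equals $\mathcal{I}(v)$. Under the assumptions of Proposition 3.1.3, these weights are also compatible under Condition U.
\item $\mathcal{I}_H(v)$ increases to $\mathcal{I}(v)$ as $H\to\infty$.
\end{enumerate}

Part 1 gives a parametric submodel whose information is only $\mathcal{I}(v)$, and part 2 shows that GMM comes arbitrarily close to that precision. Thus \eqref{eq:info} is the information bound, by the same logic as in \citet{Chamberlain1987}.

\section{Variations and Connection to Existing Methods}\label{s:variations}

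\subsection{Common Trends, Multiple Outcomes, and Regression}

The model of \citet{ADH2010} includes an unrestricted time effect that is common to all units. It cancels from the gap because the weights sum to one. It also cancels from the instruments if $y_j$ in \eqref{eq:area} is replaced by $y_j-y_k$, and the resulting moments are still valid by Proposition 2.1.

Proposition 2.1 does not use the time ordering of the coordinates of a path. Suppose that two outcomes share the same valid weights, and stack their paths. Then
$$\sum_t\big(y_{jt}^{(1)}u_t^{(2)}-y_{jt}^{(2)}u_t^{(1)}\big)$$
is a valid moment function even if the two outcomes' shocks are arbitrarily dependent within a unit. Its relevance depends on asymmetry in the covariances between the two outcomes' factors, so it can be informative for data that are independent over time.

The proof of Proposition 2.1 uses neither the signs of the weights nor their sum. It therefore also lists the exact moment conditions of a linear errors-in-variables regression whose errors are independent across variables and arbitrarily dependent across observations.

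\subsection{Connection to Instrumental Variable Synthetic Controls}

Units outside the control pool are units whose weights are known to be zero. By Proposition 2.1, their moment conditions can be combined with \eqref{eq:area} under the same independence assumption. The two kinds of instrument have different strengths. Additional units can be relevant even when the factors are white noise, in which case \eqref{eq:basic} is uninformative. The lag-minus-lead instruments need no additional units and tolerate simultaneous shocks. Proposition 3.2.3 is related to the procedures of \citet{Fry2024} for dividing untreated units between the two roles.

\subsection{Limitations}

Proposition 4.1 is pointwise and keeps $J$ fixed. When the lead-lag relations among the factors are weak, \eqref{eq:info} is small and the usual concerns about weak instruments apply. I do not establish uniform validity or study finite-sample performance. The identified sets are sharp for the stated second-moment models. Adding a known bound on $R$, or combining full independence with non-normality as in \citet{Reiersol1950}, can make them smaller. Finally, Condition S fails if one unit's shocks spill over to another with a delay, unless those shocks are counted as factors that the weights balance.

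{\singlespacing\small
\begin{thebibliography}{99}
\bibitem[Abadie et al.(2010)]{ADH2010} Abadie, A., A. Diamond, and J. Hainmueller. 2010. ``Synthetic Control Methods for Comparative Case Studies.'' \emph{Journal of the American Statistical Association} 105: 493--505.
\bibitem[Abadie and Gardeazabal(2003)]{AG2003} Abadie, A., and J. Gardeazabal. 2003. ``The Economic Costs of Conflict: A Case Study of the Basque Country.'' \emph{American Economic Review} 93: 113--132.
\bibitem[Anderson and Deistler(1984)]{AD1984} Anderson, B. D. O., and M. Deistler. 1984. ``Identifiability in Dynamic Errors-in-Variables Models.'' \emph{Journal of Time Series Analysis} 5: 1--13.
\bibitem[Andrews(1991)]{Andrews1991} Andrews, D. W. K. 1991. ``Heteroskedasticity and Autocorrelation Consistent Covariance Matrix Estimation.'' \emph{Econometrica} 59: 817--858.
\bibitem[Arkhangelsky et al.(2021)]{SDID2021} Arkhangelsky, D., S. Athey, D. A. Hirshberg, G. W. Imbens, and S. Wager. 2021. ``Synthetic Difference-in-Differences.'' \emph{American Economic Review} 111: 4088--4118.
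\bibitem[Bennett et al.(2022)]{Bennett2022} Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara. 2022. ``Inference on Strongly Identified Functionals of Weakly Identified Functions.'' arXiv:2208.08291.
\bibitem[Bonhomme(2012)]{Bonhomme2012} Bonhomme, S. 2012. ``Functional Differencing.'' \emph{Econometrica} 80: 1337--1385.
\bibitem[Brillinger(1981)]{Brillinger1981} Brillinger, D. R. 1981. \emph{Time Series: Data Analysis and Theory}. Holden-Day.
\bibitem[Chamberlain(1987)]{Chamberlain1987} Chamberlain, G. 1987. ``Asymptotic Efficiency in Estimation with Conditional Moment Restrictions.'' \emph{Journal of Econometrics} 34: 305--334.
\bibitem[Chernozhukov et al.(2018)]{CWZ} Chernozhukov, V., K. W\"uthrich, and Y. Zhu. 2018. ``A $t$-Test for Synthetic Controls.'' arXiv:1812.10820.
\bibitem[Ferman(2021)]{Ferman2021} Ferman, B. 2021. ``On the Properties of the Synthetic Control Estimator with Many Periods and Many Controls.'' \emph{Journal of the American Statistical Association} 116: 1764--1772.
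\bibitem[Ferman and Pinto(2021)]{FP2021} Ferman, B., and C. Pinto. 2021. ``Synthetic Controls with Imperfect Pretreatment Fit.'' \emph{Quantitative Economics} 12: 1197--1221.
\bibitem[Fry(2024)]{Fry2024} Fry, J. 2024. ``A Method of Moments Approach to Asymptotically Unbiased Synthetic Controls.'' \emph{Journal of Econometrics}. arXiv:2312.01209.
\bibitem[Fry(2025)]{Fry2025} Fry, J. 2025. ``Orthogonalized Synthetic Controls.'' arXiv:2507.00307.
\bibitem[Herrndorf(1984)]{Herrndorf1984} Herrndorf, N. 1984. ``A Functional Central Limit Theorem for Weakly Dependent Sequences of Random Variables.'' \emph{Annals of Probability} 12: 141--153.
\bibitem[Hirshberg(2021)]{Hirshberg2021} Hirshberg, D. A. 2021. ``Least Squares with Error in Variables.'' arXiv:2104.08931.
\bibitem[Hoeffding(1977)]{Hoeffding1977} Hoeffding, W. 1977. ``Some Incomplete and Boundedly Complete Families of Distributions.'' \emph{Annals of Statistics} 5: 278--291.
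\bibitem[Hoffman(1952)]{Hoffman1952} Hoffman, A. J. 1952. ``On Approximate Solutions of Systems of Linear Inequalities.'' \emph{Journal of Research of the National Bureau of Standards} 49: 263--265.
\bibitem[Klepper and Leamer(1984)]{KL1984} Klepper, S., and E. E. Leamer. 1984. ``Consistent Sets of Estimates for Regressions with Errors in All Variables.'' \emph{Econometrica} 52: 163--183.
\bibitem[Liu(2025)]{Liu2025} Liu, Y. 2025. ``Synthetic Parallel Trends.'' arXiv:2511.05870.
\bibitem[Nolte et al.(2004)]{Nolte2004} Nolte, G., O. Bai, L. Wheaton, Z. Mari, S. Vorbach, and M. Hallett. 2004. ``Identifying True Brain Interaction from EEG Data Using the Imaginary Part of Coherency.'' \emph{Clinical Neurophysiology} 115: 2292--2307.
\bibitem[Nolte et al.(2006)]{Nolte2006} Nolte, G., F. C. Meinecke, A. Ziehe, and K.-R. M\"uller. 2006. ``Identifying Interactions in Mixed and Noisy Complex Systems.'' \emph{Physical Review E} 73: 051913.
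\bibitem[Phillips(2005)]{Phillips2005} Phillips, P. C. B. 2005. ``HAC Estimation by Automated Regression.'' \emph{Econometric Theory} 21: 116--142.
\bibitem[Reiers{\o}l(1941)]{Reiersol1941} Reiers{\o}l, O. 1941. ``Confluence Analysis by Means of Lag Moments and Other Methods of Confluence Analysis.'' \emph{Econometrica} 9: 1--24.
\bibitem[Reiers{\o}l(1950)]{Reiersol1950} Reiers{\o}l, O. 1950. ``Identifiability of a Linear Relation between Variables Which Are Subject to Error.'' \emph{Econometrica} 18: 375--389.
\bibitem[Shi et al.(2023)]{Shi2023} Shi, X., K. Li, W. Miao, M. Hu, and E. Tchetgen Tchetgen. 2023. ``Theory for Identification and Inference with Synthetic Controls: A Proximal Causal Inference Framework.'' arXiv:2108.13935.
\bibitem[Sun(2013)]{Sun2013} Sun, Y. 2013. ``A Heteroskedasticity and Autocorrelation Robust $F$ Test Using an Orthonormal Series Variance Estimator.'' \emph{Econometrics Journal} 16: 1--26.
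\bibitem[Whittle(1953)]{Whittle1953} Whittle, P. 1953. ``The Analysis of Multiple Stationary Time Series.'' \emph{Journal of the Royal Statistical Society, Series B} 15: 125--139.
\end{thebibliography}}

\section*{Appendix A}

\head{Proof of Proposition 2.1:} Write $x=x(\delta)$. I first show that the stated functions have mean zero. In the class $\mathcal{P}_M(\delta)$, equation \eqref{eq:means} makes $u$ a linear combination of the sources $\xi_l$. Expand $a_B(u,y_B)$ by multilinearity. Each term has a source in its first argument, and a source or a mean path in every other argument. A term that contains some source twice is identically zero, since $a_B$ is alternating. Every remaining term is multilinear in a nonempty set of independent mean-zero sources, so it is integrable and has mean zero. For $\mathcal{P}_I(\delta)$, the same argument applies after conditioning on the paths with zero weight, which are independent of the others.

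Now suppose that $g$ is valid for $\mathcal{P}_I(\delta)$. Fix the paths with zero weight at arbitrary values, which is allowed because their means are unrestricted. Take $j\in\{0\}\cup\supp(\delta)$, and fix all other paths at arbitrary values too. Let $\theta_j=-\sum_{k\ne j}x_ky_k/x_j$. For every finitely supported mean-zero $\xi$, setting $y_j=\theta_j+\xi$ gives a distribution in $\mathcal{P}_I(\delta)$. By Lemma A1, $g$ is a linear function of $y_j-\theta_j$. Hence $g$ vanishes whenever $u=0$, and it is affine in each of these paths separately. Expanding in one path at a time gives
$$g=\sum_{B\subseteq\supp(\delta)}\big\{a_B(y_0,y_B)+b_B(y_B)\big\},$$
where $a_B$ and $b_B$ are multilinear and $b_\emptyset$ is a constant.

Substituting $y_0=\sum_k\delta_ky_k$ must give the zero polynomial. Fix $B$ and $j\in B$, and collect the terms of degree two in $y_j$, degree one in each other path in $B$, and degree zero in the remaining paths. No $b$ term has degree two in any path. A term $a_{B'}(y_k,y_{B'})$ has the required degrees only if $k=j$ and $B'=B$. Therefore $\delta_ja_B(y_j,y_B)=0$ identically. Since $\delta_j\ne0$, the form $a_B$ changes sign when its first argument is exchanged with any other. These exchanges generate all permutations, so $a_B$ is alternating.

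The difference $g-\sum_Ba_B(u,y_B)$ does not depend on $y_0$, and it vanishes when $y_0=\sum_k\delta_ky_k$. It is therefore zero. This gives \eqref{eq:forms} for each value of the paths with zero weight, which proves part 1.

Finally, suppose that $g$ is valid for $\mathcal{P}_M(\delta)$. Let $\delta^\dagger=(1/J,\dots,1/J)'$, and make the invertible change of variables
$$y_0^\dagger=y_0+\sum_j(\delta_j^\dagger-\delta_j)y_j,$$
leaving the other paths unchanged. The gap of $y_0^\dagger$ with weights $\delta^\dagger$ is $u$. If $(y_0^\dagger,y_1,\dots,y_J)$ has a distribution in $\mathcal{P}_I(\delta^\dagger)$, then $(y_0,\dots,y_J)$ has a distribution in $\mathcal{P}_M(\delta)$. So in the new variables $g$ is valid for $\mathcal{P}_I(\delta^\dagger)$. Since $\delta^\dagger$ has full support, part 1 gives the representation in part 2. \hfill$\square$

\head{Proof of Proposition 2.2:} Let $B_h=\mu'F'W_hF\mu/T_0$, and let $\varrho$ be the largest absolute entry of the matrices $\hat B_h-B_h$. For $\delta\in D_0$ we have $B_hx(\delta)=0$, and $\|x(\cdot)\|_1=2$ on $\Delta$. Hence
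\begin{align*}
c_0\|\mu x(\check\delta)\|&\le\max_h\|B_hx(\check\delta)\|_\infty\le\max_h\|\hat B_hx(\check\delta)\|_\infty+2\varrho\\
&\le\max_h\|\hat B_hx(\delta)\|_\infty+2\varrho\le4\varrho .
\end{align*}
The diagonals of $\hat B_h$ and $B_h$ are zero. For $j\ne k$, write $y_j=\theta_j+\xi_j$ with $\theta_j=F\mu_j$. Then
$$T_0(\hat B_h-B_h)_{jk}=\theta_j'W_h\xi_k+\xi_j'W_h\theta_k+\xi_j'W_h\xi_k .$$
Demeaning does not increase the norm of a covariance matrix. The three terms are therefore uncorrelated, with mean zero and variance at most $c^4T_0$ each. Summing over entries gives $E\varrho^2\le3H(J+1)^2c^4/T_0$, which proves the first claim.

With Gaussian shocks, the first two terms are normal. By a singular value decomposition, the third has the distribution of $\sum_{l\le T_0}s_lg_lg_l'$, where $0\le s_l\le c^2$ and the $g_l,g_l'$ are independent standard normal variables. Bernstein's inequality and a union bound give $\varrho=O_p(c^2(\sqrt{\ell/T_0}+\ell/T_0))$, which proves the second claim. \hfill$\square$

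\head{Proof of Proposition 3.1:} Write $x=x(\delta)$. I first show that $\delta$ is compatible under Condition S if and only if there is a measurable, even, real symmetric matrix function $\Psi$ such that
\begin{equation}\label{eq:Psi}
0\preceq\Psi(\omega)\preceq\Sigma(\omega)\quad\text{and}\quad\Psi(\omega)x=\Sigma(\omega)x\quad\text{for almost every }\omega .
\end{equation}
The same holds under Condition U with $\Psi$ diagonal.

Suppose that $\delta$ is compatible. In the corresponding model, the spectral measures of $\mu'f_t^\circ$ and $\epsilon_t$ are positive semidefinite and sum to that of $Y_t^\circ$, so both have densities. Let $\Psi$ be the density of $\epsilon_t$. It is real and even under Condition S, and also diagonal under Condition U. The density $\Sigma-\Psi$ of $\mu'f_t^\circ$ annihilates $x$ because $\mu x=0$. This gives \eqref{eq:Psi}.

Conversely, suppose that \eqref{eq:Psi} holds. Then $\Psi-\Psi\Sigma^{-1}\Psi\succeq0$. Define $\tilde\epsilon_t$ by filtering $Y_t^\circ$ with the bounded transfer function $\Psi\Sigma^{-1}$ and adding an independent stationary Gaussian process with spectral density $\Psi-\Psi\Sigma^{-1}\Psi$. Both functions are conjugated when $\omega$ changes sign, so $\tilde\epsilon_t$ is real. Its spectral density is $\Psi$, and so is its cross-spectral density with $Y_t^\circ$. It follows that $Y_t^\circ-\tilde\epsilon_t$ is uncorrelated with $\tilde\epsilon_t$ at all leads and lags and has spectral density $\Sigma-\Psi$. In particular, $x'(Y_t^\circ-\tilde\epsilon_t)=0$ almost surely.

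Let $\tilde\mu=(\delta,I_J)$. Let $\tilde f_t^\circ$ and $\tilde\kappa_t$ be the last $J$ coordinates of $Y_t^\circ-\tilde\epsilon_t$ and $\mu'\kappa_t$, respectively. Let $\tilde\beta_t=\beta_t+x'\mu'\kappa_t$, and keep the same unit effects. This model reproduces every outcome $Y_{jt}$, satisfies the required conditions, and has $\tilde\mu x=0$. Hence $\delta$ is compatible.

For part 1, note that
\begin{equation}\label{eq:Q}
\im\Sigma(\omega)=\frac1{2\pi}\sum_{h\ge1}(\Gamma_h-\Gamma_h')\sin(h\omega).
\end{equation}
Thus $\delta\in D_\emptyset$ if and only if $\Sigma(\omega)x$ is real for all $\omega$. This is necessary for \eqref{eq:Psi}, since $\Sigma$ is continuous. It is also sufficient, because the matrix $\Psi=(\Sigma x)(\Sigma x)'/(x'\Sigma x)$ is then real and even, and it satisfies \eqref{eq:Psi} by the Cauchy--Schwarz inequality.

For part 2, a real diagonal $\Psi$ with $\Psi x=\Sigma x$ exists if and only if $\Sigma x$ is real and $(\Sigma x)_j=0$ whenever $x_j=0$. This is the statement that $\delta\in D_E$. The entries of $\Psi$ with $x_j\ne0$ must equal those of $\Psi_\delta$. Lowering the other entries to zero preserves \eqref{eq:Psi}. The inequalities extend to every $\omega$ by continuity.

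For part 3, sufficiency follows from part 1, since Condition U implies Condition S. For necessity, let $\delta$ be the valid weights, and suppose that $\delta^\dagger\in D_\emptyset$ has $m'x(\delta^\dagger)\ne\bar\beta$. Let $\delta_\tau=\delta+\tau(\delta^\dagger-\delta)$. For small $\tau>0$, this vector is strictly positive and belongs to $D_\emptyset$, and $\Psi_{\delta_\tau}\to\Psi_\delta$ uniformly in $\omega$ as $\tau\to0$. The matrix $\Psi_\delta$ is the spectral density of the shocks, so $\Psi_{\delta_\tau}\succ0$ for small $\tau$. The matrix $\Sigma-\Psi_\delta$ is the spectral density of $\mu'f_t^\circ$, so it has $J$ eigenvalues bounded away from zero. Hence the Hermitian matrix $\Sigma-\Psi_{\delta_\tau}$ has $J$ positive eigenvalues for small $\tau$. Its remaining eigenvalue is zero, because it annihilates $x(\delta_\tau)$. By part 2, $\delta_\tau$ is compatible, and $m'x(\delta_\tau)\ne\bar\beta$. \hfill$\square$

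\head{Proof of Proposition 3.2:} We have $\Gamma_h=\mu'\Gamma_h^f\mu+E[\epsilon_{t-h}\epsilon_t']$. Under Condition S,
$$(\Gamma_h-\Gamma_h')x=\mu'(\Gamma_h^f-\Gamma_h^{f\prime})\mu x .$$
Since $\mu'$ is injective, \eqref{eq:relevance} implies that these vectors vanish for all $h$ exactly when $\mu x=0$. This proves part 1.

For part 2, $\Gamma_h^f=(\Phi')^h$, so \eqref{eq:relevance} says that the subspace
$$\mathcal{N}=\{v:\Phi^hv=(\Phi')^hv\text{ for all }h\ge1\}$$
is trivial. If $v\in\mathcal{N}$, then $w=\Phi v=\Phi'v$ satisfies $\Phi^hw=\Phi^{h+1}v=(\Phi')^{h+1}v=(\Phi')^hw$. Thus $\mathcal{N}$ is invariant under $\Phi$, and $\Phi=\Phi'$ on $\mathcal{N}$. The restriction of $\Phi$ to $\mathcal{N}$ is therefore symmetric. If $\mathcal{N}\ne\{0\}$, this restriction has a real eigenvector, which is common to $\Phi$ and $\Phi'$. Conversely, a common real eigenvector $v$ has the eigenvalue $v'\Phi v/v'v$ for both matrices, so it belongs to $\mathcal{N}$.

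The set of matrices with such an eigenvector is closed, by compactness of the unit sphere. For a given unit vector, these matrices form a linear space of dimension $1+(R-1)^2$. The whole set is thus a smooth image of a manifold of dimension $(R-1)+1+(R-1)^2=R^2-R+1$. This is less than $R^2$ when $R\ge2$, so the set has measure zero.

For part 3, suppose that $x_j=0$ for $j\in E$. Condition U gives $(\Gamma_hx)_j=\mu_j'\Gamma_h^f\mu x$ for $j\in E$. Hence $A_Ex=L_E\,\mu x$ on this subspace, for a linear map $L_E$ defined on $\R^R$. It follows that $r_E\le R$ and $D_0\cap\Delta_E\subseteq D_E$ for every $E$. Under \eqref{eq:spare}, therefore, $r_{E^*}=R$. Then $L_{E^*}$ is injective, which gives $D_{E^*}\subseteq D_0$.

For part 4, choose a basic feasible solution of
$$\sum_{j\in\J}\delta_j\binom{\mu_j}{1}=\binom{\mu_0}{1},\qquad\delta\ge0 .$$
Its basis has at most $R+1$ columns, and their loadings span $\R^R$. Since $J\ge R+2$, some control $j$ lies outside the basis. Then $D_0\cap\Delta_{\{j\}}\ne\emptyset$, and $\mu$ maps $\{x:x_j=0\}$ onto $\R^R$. Let $\rho_r$ and $\sigma_r^2>0$ be the autoregressive coefficient and variance of factor $r$. If $L_{\{j\}}v=0$, then $\sum_r\mu_{rj}\sigma_r^2\rho_r^hv_r=0$ for all $h\ge0$. The $\rho_r$ are distinct and the $\mu_{rj}$ are nonzero, so Vandermonde's determinant gives $v=0$. Hence $r_{\{j\}}=R$. \hfill$\square$

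\head{Proof of Proposition 4.1:} Write $T=T_0$, $A=A_{E^*}$, and $D=D_{E^*}$. In both cases $D$ is not empty and
\begin{equation}\label{eq:const}
m'x(\delta)=\bar\beta\quad\text{for every }\delta\in D .
\end{equation}
In the first case this holds because $D_0\subseteq D_\emptyset$ and \eqref{eq:bounds} is a point. In the second it follows from Proposition 3.2.3. Let $\J_+$ be the set of controls that receive positive weight at some point of $D$, and let $P$ be the projection defined like $\hat P$ with $\J_+$ in place of $\hat\J_+$. Let $\delta^*$ be the element of $D$ with the smallest norm, and write $x^*=x(\delta^*)$ and $\hat x=x(\hat\delta)$.

\emph{Step 1: selection.} By Lemma A2, $\|\hat A_E-A_E\|=O_p(T^{-1/2})=o_p(\lambda)$ for each $E$. The following statements therefore hold with probability approaching one. If $D_E\ne\emptyset$, then $D_E\subseteq\hat D_E$. If $D_E=\emptyset$, then $\|A_Ex(\delta)\|$ is bounded away from zero on the compact set $\Delta_E$, so $\hat D_E=\emptyset$. By Weyl's inequality for singular values, every rank is estimated correctly. Thus $\hat E=E^*$.

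The error bound of \citet{Hoffman1952} states that the distance to the solution set of a feasible finite linear system is at most a constant times the violation of the system. Since $\|Ax\|=\|(A^*A)^{1/2}x\|$, it gives $\mathrm{dist}(\delta,D)\le c\|Ax(\delta)\|$ on $\Delta_{E^*}$ for some constant $c$. Consequently, with probability approaching one,
\begin{equation}\label{eq:haus}
D\subseteq\hat D_{E^*}\qquad\text{and}\qquad\sup_{\delta\in\hat D_{E^*}}\mathrm{dist}(\delta,D)\le2c\lambda .
\end{equation}
The maximum of $\delta_j$ over $\hat D_{E^*}$ is then bounded away from zero for $j\in\J_+$, and is at most $2c\lambda$ otherwise. Thus $\hat\J_+=\J_+$ with probability approaching one. I work on this event from now on.

\emph{Step 2: the control weights.} By the definition of $\hat\delta$,
$$\|\hat A\hat x\|^2+\lambda^2\|\hat\delta\|^2\le\|\hat Ax^*\|^2+\lambda^2\|\delta^*\|^2=\lambda^2(\|\delta^*\|^2+o_p(1)).$$
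Hence $A\hat x\overset{p}{\to}0$ and $\|\hat\delta\|\le\|\delta^*\|+o_p(1)$. Compactness of $\Delta_{E^*}$ and uniqueness of the minimum-norm point of $D$ give $\hat\delta\overset{p}{\to}\delta^*$.

\emph{Step 3: the orthogonalizing coefficients.} Let $M=AP$ and $\hat M=\hat AP$. By convexity, $D$ contains a point $\delta$ whose weights are positive on all of $\J_+$. If $v=Pv$ and $Av=0$, then $x(\delta)+\tau v$ also corresponds to a point of $D$ for small $|\tau|$. Equation \eqref{eq:const} then gives $m'v=0$. So $Pm$ is orthogonal to the kernel of $M$, and $Pm=-M^*Mz$ for some $z$. The vector $Pm=P\mu'\kappa$ does not depend on the sample size, so $z$ can be fixed. Let $\eta=Mz$.

Since $\hat m-m=O_p(T^{-1/2})$, we have $P\hat m=-\hat M^*\hat Mz+e$ with $e=O_p(T^{-1/2})$. Write $\hat N=(\hat M^*\hat M+\lambda^2I)^{-1}$. The ridge solution is
$$\hat\eta=-\hat M\hat NP\hat m=\hat Mz-\lambda^2\hat M\hat Nz-\hat M\hat Ne .$$
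Because $\|\hat M\hat N\|\le1/(2\lambda)$, it follows that $\hat\eta\overset{p}{\to}\eta$ in $\ell^2$. Moreover, $\|\hat N\hat M^*\hat M\|\le1$ and $\|\lambda^2\hat N\|\le1$, so
\begin{equation}\label{eq:orth}
\|P(\hat m+\hat A^*\hat\eta)\|=\|\lambda^2\hat NP\hat m\|\le\lambda^2\|z\|+\|e\|=O_p(T^{-1/2}).
\end{equation}

\emph{Step 4: linear representation.} Since $\hat x-x^*=P(\hat x-x^*)$,
$$\tilde\beta=\hat m'x^*+\langle\hat\eta,\hat Ax^*\rangle+\{P(\hat m+\hat A^*\hat\eta)\}'(\hat x-x^*).$$
The last term is $o_p(T^{-1/2})$ by Step 2 and \eqref{eq:orth}. Let $u_t=x^{*\prime}Y_t^\circ$, let $U_1$ be its post-treatment average, and let $U(\phi)=T^{-1}\sum_{t\le T}\phi(t/T)u_t$. Let $X(\phi)=\langle\eta,\hat A(\phi)x^*\rangle$. By Lemma A2, both $\hat Ax^*$ and $\hat A(\phi_k)$ are $O_p(T^{-1/2})$. So is $T^{-1}\sum_{t\le T}\phi_k(t/T)\dot Y_t$, and demeaning changes this last average only by $O_p(T^{-3/2})$. We may therefore replace $(\hat\eta,\hat x)$ by $(\eta,x^*)$ and use \eqref{eq:const} to obtain
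\begin{equation}\label{eq:linear}
\begin{aligned}
\tilde\beta-\bar\beta&=X(1)-U(1)+U_1+o_p(T^{-1/2}),\\
\hat\zeta_k&=X(\phi_k)-U(\phi_k)+\sqrt{T/T_1}\,U(\phi_{K+k})+o_p(T^{-1/2}).
\end{aligned}
\end{equation}

\emph{Step 5: limit distribution.} Let $\eta^H$ be $\eta$ with the coordinates for lags above $H$ set to zero, and define $X^H$ accordingly. Since $Ax^*=0$, Lemma A2 gives
$$X^H(\phi)=\frac1T\sum_{t\le T}\phi(t/T)\psi_t^H+o_p(T^{-1/2}),$$
where $\psi_t^H$ is a fixed linear combination of the entries of $Y_{t-h}^\circ Y_t^{\circ\prime}-\Gamma_h$ for $h\le H$. The process $(\psi_t^H-u_t,u_t)$ is stationary with mean zero and has $2\nu$ finite moments. Its mixing coefficients raised to the power $1-1/\nu$ are summable. Under these conditions, normalized partial sums converge to Brownian motion \citep{Herrndorf1984}. Combinations with zero long-run variance are negligible in mean square. The convergence extends to smoothly weighted sums by approximating the weights with step functions, since the autocovariances are summable.

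The weights $1,\phi_1,\dots,\phi_{2K}$ are orthonormal, and the post-treatment block is disjoint from the pre-treatment block. So with $X^H$ in place of $X$, the $K+1$ right-hand sides of \eqref{eq:linear}, multiplied by $\sqrt T$, converge jointly to independent $N(0,V_H)$ variables. Writing $\mathrm{lrv}$ for long-run variance,
$$V_H=\mathrm{lrv}(\psi^H-u)+\mathrm{lrv}(u)/a\ \ge\ 2\pi\,x^{*\prime}\Sigma(0)x^*/a\ >0 .$$
Finally, $\sqrt T|X(\phi)-X^H(\phi)|\le\|\eta-\eta^H\|\sqrt T\|\hat A(\phi)x^*\|$. The first factor on the right tends to zero as $H\to\infty$, and the rest is $O_p(1)$ and free of $H$. The variance bound in Lemma A2 also gives $\mathrm{lrv}(\psi^H-\psi^{H'})\le c\|\eta^H-\eta^{H'}\|^2$, so $V_H$ converges to some $V\in(0,\infty)$. Hence
$$\sqrt T(\tilde\beta-\bar\beta,\hat\zeta_1,\dots,\hat\zeta_K)\overset{d}{\to}N(0,VI_{K+1}),$$
and both conclusions follow. \hfill$\square$

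\head{Proof of Corollary 4.1:} Take $\delta\in D_\emptyset$ with $m'x(\delta)\ne\bar\beta$, and use the model constructed in the proof of Proposition 3.1. It has the same process $Y_t^\circ$, so it satisfies Condition 3. Its ATT is $\bar\beta+x(\delta)'\mu'\kappa$, which differs from $\bar\beta$ by a nonzero constant. Since the data have the same distribution in both models, no estimator is consistent in both. The last claim follows from $\hat m-m=O_p(T_0^{-1/2})$ and \eqref{eq:haus} with $\mathcal{E}=\{\emptyset\}$, whose proof did not use \eqref{eq:const}. \hfill$\square$

\head{Proof of Proposition 4.2:} By \eqref{eq:Q}, $Qx=0$, so $\Sigma x=Cx$. For a real, odd, vector-valued function $b(\omega)$, define the Hermitian matrix $\Lambda_b=\ii(bx'-xb')$ and the vector $\tilde b=b-x(b'Cx)/s$. Direct multiplication gives
\begin{equation}\label{eq:trace}
\tr(\Lambda_b\Sigma\Lambda_b\Sigma)=2\{s\,b'Cb-(b'Cx)^2\}=2s\,\tilde b'C\tilde b .
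\end{equation}
Let $b_v=C^{-1}Qv/s$. This function is continuous and odd, and $b_v'Cx=-v'Qx/s=0$.

For part 1, let $\dot\Sigma=-\Sigma\Lambda_{b_v}\Sigma$. Then $\dot\Sigma x=-\ii s\Sigma b_v$, so $(\im\dot\Sigma)x=-Qv$. With $x_\tau=x+\tau v$ and $r=(\im\dot\Sigma)v$, it follows that
$$\im(\Sigma+\tau\dot\Sigma)\,x_\tau=\tau^2r .$$
Skew-symmetry gives $\tau^2r'x_\tau=0$. Therefore the path
$$\Sigma_\tau=\Sigma+\tau\dot\Sigma-\ii\tau^2(rx_\tau'-x_\tau r')/\|x_\tau\|^2$$
satisfies $(\im\Sigma_\tau)x_\tau=0$. It is Hermitian, it is conjugated when $\omega$ changes sign, and it is positive definite for small $|\tau|$. Its Fourier coefficients are absolutely summable by Wiener's lemma. The construction in the proof of Proposition 3.1 shows that the weights given by $x_\tau$ are compatible with $\Sigma_\tau$ under Condition S. Under the assumptions of Proposition 3.1.3, the eigenvalue argument in that proof applies to $(\Sigma_\tau,x_\tau)$ and gives compatibility under Condition U. By \eqref{eq:trace}, the information per period is
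$$\frac1{4\pi}\int\tr(\Lambda_{b_v}\Sigma\Lambda_{b_v}\Sigma)\,d\omega=\frac1{2\pi}\int s\,b_v'Cb_v\,d\omega=\mathcal{I}(v).$$

For part 2, represent a linear combination of the moments by vectors $c_1,\dots,c_H\in\R^{J+1}$ whose coordinate for unit $0$ is zero, and let $b(\omega)=\sum_{h\le H}c_h\sin(h\omega)$. By \eqref{eq:Q} and $x'Q=0$, the derivative of this combination in the direction $v$ is
$$\sum_hc_h'(\Gamma_h-\Gamma_h')v=2\int b'Qv\,d\omega=2\int\tilde b'Qv\,d\omega .$$
Its sample version is $\int\tr(\Lambda_b\hat\Sigma)\,d\omega$, where $\hat\Sigma$ is the periodogram. For a stationary Gaussian process, such an integral has asymptotic variance $4\pi\int\tr(\Lambda_b\Sigma\Lambda_b\Sigma)\,d\omega$ \citep[chapter 7]{Brillinger1981}. By \eqref{eq:trace}, this equals $8\pi\int s\,\tilde b'C\tilde b\,d\omega$. It is positive for $b\ne0$, because $b_0=0$ and $x_0=1$. So $\Omega_H$ is invertible, and
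$$\mathcal{I}_H(v)=\max_{b\ne0}\ \frac{\big(\int\tilde b'Qv\,d\omega\big)^2}{2\pi\int s\,\tilde b'C\tilde b\,d\omega},$$
where the maximum is over these sine polynomials. This expression is nondecreasing in $H$. By the Cauchy--Schwarz inequality it is at most $\mathcal{I}(v)$, and the ratio equals $\mathcal{I}(v)$ when $\tilde b=b_v\ne0$. The odd function $b=b_v-(b_v)_0\,x$ has $b_0=0$ and $\tilde b=b_v$. Its Fourier sine series converges in $L^2$, so $\mathcal{I}_H(v)\to\mathcal{I}(v)$. If $b_v=0$, both sides are zero. \hfill$\square$

\head{Lemma A1 (Functions with Mean Zero)} Suppose $q:\mathcal{V}\to\R$ satisfies $E[q(\xi)]=0$ for every finitely supported $\xi$ with mean zero. Then $q$ is linear.

\head{Proof:} A point mass at zero gives $q(0)=0$, and equal masses at $v$ and $-v$ give $q(-v)=-q(v)$. For $c>0$, masses $1/(1+c)$ at $cv$ and $c/(1+c)$ at $-v$ give $q(cv)=cq(v)$. Equal masses at $v$, $w$, and $-v-w$ give $q(v+w)=q(v)+q(w)$. \hfill$\square$

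\head{Lemma A2 (Sample Autocovariances at All Lags)} Suppose Conditions 1, 2, and 3 hold, and let $\phi$ be continuously differentiable. With $T=T_0$, define
$$\Xi_h=\frac1T\sum_{t=h+1}^T\phi(t/T)(Y_{t-h}^\circ Y_t^{\circ\prime}-\Gamma_h).$$
There is a constant $c$ such that, for all $h\ge0$ and all $T$,
$$E\|\Xi_h\|^2\le\frac cT,\qquad E\Big\|\hat\Gamma_h(\phi)-\Gamma_h\int_0^1\phi-\Xi_h\Big\|^2\le\frac{c\,(1+(h+1)^2\|\Gamma_h\|^2)}{T^2}.$$
Consequently, $\|\hat A_E(\phi)-A_E\int_0^1\phi\|=O_p(T^{-1/2})$ for every $E$.

\head{Proof:} By Lemma 1 of \citet{Andrews1991}, the moment and mixing requirements of Condition 3 imply that the autocovariances and fourth-order cumulants of $Y_t^\circ$ are absolutely summable. The covariance between $Y^\circ_{j,t-h}Y^\circ_{kt}$ and the same product shifted by $l$ periods is a sum of two products of autocovariances and one fourth-order cumulant. The sum over $l$ of its absolute value is therefore bounded uniformly in $h$. Since $\phi$ is bounded, this proves the first inequality.

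The difference in the second inequality has two parts. One is
$$\Gamma_h\Big(\frac1T\sum_{t=h+1}^T\phi(t/T)-\int_0^1\phi\Big),$$
whose norm is at most $c(h+1)\|\Gamma_h\|/T$, including when $h\ge T$. The other comes from demeaning. It is a sum of three products of two averages of $Y_t^\circ$ with bounded weights. By summability of the cumulants, each such average has fourth moment $O(T^{-2})$ uniformly in $h$. The Cauchy--Schwarz inequality then gives the second bound. Dividing both bounds by $(h+1)^2$ and summing over $h$ proves the last claim. \hfill$\square$

\end{document}
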